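\documentclass[12pt, oneside]{article}
\usepackage[margin=2cm, includeheadfoot]{geometry}
\usepackage[round, semicolon]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\MMI}{MMI}
\DeclareMathOperator{\BROJA}{BROJA}
\DeclareMathOperator{\red}{red}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\IG}{IG}
\DeclareMathOperator{\GH}{GH}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Eb}{\mathbb{E}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\title{\bf Additive Information Decompositions\\ without Locking}
\author{Claude}
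\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among the bivariate information decompositions compared by Rauh, Banerjee, Olbrich, Mont\'ufar and Jost, only $I_{\BROJA}$ is continuous and additive. We combine additivity with a stronger form of continuity. A measure of finite random variables is non-lockable with constant $L$ if attaching a variable $U$ to any one of its arguments changes it by at most $L\,H(U)$. We prove that every additive non-lockable measure has a locally Lipschitz derivative on each set of distributions with fixed support. The decomposition $I_{\BROJA}$ is lockable, as is every non-negative additive decomposition whose unique information depends only on the two source--target marginals. Nevertheless, for every $L\ge2$ there is a non-negative additive decomposition that is non-lockable with constant $L$ and that differs from $I_{\BROJA}$ by $O(\min\{\log N,(\log N)^2/L\})$ whenever the sources have at most $N$ states. For all $N\ge3$ and $L\geq 2$ this error is optimal up to an absolute factor. The existence proof is not constructive.
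\end{abstract}

\section{Introduction}
\label{sec:introduction}

Shannon entropy depends continuously on the distribution, and it adds up over independent systems. It is also stable under side information: attaching a variable $U$ to its argument changes it by at most $H(U)$. Mutual information and conditional mutual information inherit all three properties. Quantities defined by an optimization may lose the third. For instance, the intrinsic information can change by an arbitrary amount when a single bit is given to one party \citep{RennerWolf}. This phenomenon is called \emph{locking}.

\citet{WilliamsBeer} suggested splitting the information that two sources $Y,Z$ carry about a target $S$ into shared, unique and complementary parts. In this paper all variables are finite, and a \emph{bivariate information decomposition} is a triple of non-negative functions $SI$, $UI$, $CI$ of the joint distribution with
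\begin{equation}
\label{eq:deco}
\begin{aligned}
I(S;YZ) &= SI(S;Y,Z)+UI(S;Y\backslash Z)+UI(S;Z\backslash Y)+CI(S;Y,Z),\\
I(S;Y) &= SI(S;Y,Z)+UI(S;Y\backslash Z),\\
I(S;Z) &= SI(S;Y,Z)+UI(S;Z\backslash Y).
\end{aligned}
\end{equation}
\citet{RBOMJ} went through the solutions of \eqref{eq:deco} in the literature. Their main result is that exactly one of them is continuous and additive, namely the decomposition $I_{\BROJA}$ of \citet{BROJA}. They point out that $I_{\BROJA}$ is even asymptotically continuous \citep{BOJR} and that it satisfies
\begin{equation}
\label{eq:oneside}
UI(S;Y\backslash ZU)\ge UI(S;Y\backslash Z)-H(U)
\end{equation}
\citep{RBOJ}, although it is not differentiable. They ask which other decompositions are asymptotically continuous or free of locking. Later constructions that are additive and continuous \citep{LyuClarkRaviv} or differentiable \citep{Makkeh} allow negative terms. \citet{Liardi} give a recent survey of the measures and their properties.

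We strengthen the result of \citet{RBOMJ} by replacing continuity with the absence of locking in \emph{all three} arguments (Definition~\ref{def:lock}). Inequality~\eqref{eq:oneside} concerns only the last argument. The stronger property implies asymptotic continuity. Our results cover arbitrary decompositions, and not only those that have been proposed.

Section~\ref{sec:continuity} shows that additivity and the absence of locking together force differentiability (Theorem~\ref{thm:smooth}). This holds for information measures of any number of variables. None of the decompositions compared by \citet{RBOMJ} has both properties. In particular, one extra bit in the target can raise $UI_{\BROJA}$ from zero to an arbitrarily large value. Moreover, every additive decomposition that shares the decision-theoretic foundation of $I_{\BROJA}$ is lockable (Theorem~\ref{thm:lower}).

Section~\ref{sec:additivity} contains the main result (Theorem~\ref{thm:main}). For every $L\ge2$ there is an additive decomposition $I_L$ that is non-lockable with constant $L$ and that satisfies
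\[
0\le UI_L(S;Y\backslash Z)-UI_{\BROJA}(S;Y\backslash Z)\le\min\Big\{\log N,\ \frac{140\,(\log N)^2}{L}\Big\}
\]
whenever $Y$ and $Z$ have at most $N\ge2$ states. It also satisfies \eqref{eq:oneside}, is asymptotically continuous, and is differentiable on each set of distributions with fixed support. For $N\ge3$, no additive decomposition with constant $L$ improves on this error by more than an absolute factor (Corollary~\ref{cor:sharp}). Thus all locking can be removed from $I_{\BROJA}$ without losing additivity or non-negativity, and we know the order of the least change that this requires.

Several ingredients come from earlier work. Additive functions that are Lipschitz for an entropy distance were studied by \citet{MatveevPortegies}, and the behavior of a measure under mixing was related to asymptotic continuity by \citet{SynakHorodecki}. Our proof of differentiability uses the soft covering lemma of \citet{Wyner}. The construction of $I_L$ uses sequential couplings in the manner of \citet{Marton} and the sandwich method for semigroups of \citet{Kaufman} and \citet{Fuchssteiner}. It can be seen as a version of the regularization of \citet{LasryLions} that preserves additivity.

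\section{Information decompositions and locking}
\label{sec:measures}

Logarithms are natural, $D$ is the Kullback--Leibler divergence, and $h$ is the binary entropy function. An \emph{information measure} $f(X)=f(X_1,\dots,X_m)$ is a real function of the joint distribution $P$ of finite variables, and we also write it as $f(P)$. We require that $f$ does not change when the states of a variable are renamed, or when states of probability zero are added or removed. The terms of a decomposition are assumed to be information measures in this sense. The state space of $X=(X_1,\dots,X_m)$ is denoted by $\Xcal$.

If $X\sim P$ and $X'\sim P'$ are independent, then $P\otimes P'$ is the distribution of $(X_1X_1',\dots,X_mX_m')$, and $P^n$ is the $n$-fold product of $P$. The measure $f$ is \emph{additive} if $f(P\otimes P')=f(P)+f(P')$ for all $P,P'$. A decomposition is additive if its terms are.

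\paragraph{$\bullet$ Union information}
A decomposition is determined by the function $J=I(S;YZ)-CI$. Conversely, let $J(S;Y,Z)$ be an information measure that is symmetric in $Y,Z$ and satisfies
\begin{equation}
\label{eq:bounds}
\max\{I(S;Y),I(S;Z)\}\le J(S;Y,Z)\le\min\{I(S;YZ),\,I(S;Y)+I(S;Z)\}.
\end{equation}
Then a decomposition is given by
\begin{equation}
\label{eq:fromJ}
UI(S;Y\backslash Z)=J-I(S;Z),\qquad SI=I(S;Y)+I(S;Z)-J,\qquad CI=I(S;YZ)-J.
\end{equation}

\paragraph{$\bullet$ $\boldsymbol{I_{\BROJA}}$}
Let $\Delta_P$ be the set of distributions of $(S,Y,Z)$ that agree with $P$ on the pairs $(S,Y)$ and $(S,Z)$. The decomposition $I_{\BROJA}$ arises from \eqref{eq:fromJ} when $J$ is
\[
I_\cup(S;Y,Z)=\min_{Q\in\Delta_P}I_Q(S;YZ)
\]
\citep{BROJA,GriffithKoch}. This function satisfies \eqref{eq:bounds}, and it is additive \citep[Lemma~19]{BROJA}. Two properties motivate the definition. \emph{Property $(*)$} says that $UI$ depends only on the distributions of $(S,Y)$ and $(S,Z)$. The \emph{Blackwell property} says that $UI(S;Y\backslash Z)$ vanishes exactly when the channel $S\to Y$ is a garbling of the channel $S\to Z$.

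\paragraph{$\bullet$ Locking}
We ask for stability in every argument and in both directions.

\begin{definition}
\label{def:lock}
An information measure $f$ is \emph{non-lockable with constant $L$} if
\[
\big|f(X_1,\dots,X_iU,\dots,X_m)-f(X_1,\dots,X_i,\dots,X_m)\big|\le L\,H(U)
\]
for all $i$ and all jointly distributed finite variables $X_1,\dots,X_m,U$. It is \emph{lockable} if there is no such constant. A decomposition is non-lockable with constant $L$ if its function $UI$ is.
\end{definition}

Mutual information and conditional mutual information are non-lockable with constant~$1$. By \eqref{eq:deco}, if one of $SI$, $UI$, $CI$ is non-lockable, then so are the other two.

\begin{example}[$I_{\BROJA}$ is lockable]
\label{ex:erasure}
Let $S$ be uniform on $d\ge2$ states, and let $B$ be an independent bit with $\Pr(B=1)=a$. With an erasure symbol $*$, put
\[
(Y,Z)=(S,*)\ \text{ if }B=1,\qquad (Y,Z)=(*,S)\ \text{ if }B=0.
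\]
Call the resulting distribution of $(S,Y,Z)$ $P_a$. Then $I(S;Y)=a\log d$ and $I(S;Z)=(1-a)\log d$. The set $\Delta_{P_a}$ contains a distribution in which the two erasure events are nested. This distribution attains the lower bound in \eqref{eq:bounds}, so
\begin{equation}
\label{eq:kink}
UI_{\BROJA}(P_a)=\max\{0,\,2a-1\}\log d.
\end{equation}

Now let $a=\frac12$. The two channels coincide, and $\Delta_{P_{1/2}}$ contains a distribution with $Y=Z$. Since $UI(S;Y\backslash Z)\le I(S;Y|Z)$, every decomposition with property $(*)$ has $UI(P_{1/2})=0$. So does every decomposition with the Blackwell property. If we attach $B$ to the target, then $Y$ and $Z$ become functions of the target, and $\Delta_P$ consists of a single point. Hence
\[
UI_{\BROJA}(S;Y\backslash Z)=0,\qquad UI_{\BROJA}(SB;Y\backslash Z)=H(Y|Z)=\tfrac12\log d,
\]
although $H(B)=\log 2$ for all $d$.
\end{example}

\section{Continuity}
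\label{sec:continuity}

Non-lockable measures are asymptotically continuous, whether or not they are additive.

\begin{lemma}
\label{lem:ac}
Let $f$ be an information measure of $m$ variables that is non-lockable with constant $L$.
\begin{enumerate}[leftmargin=*]
\item Let $X$, $X'$, $R$ be jointly distributed, and suppose that $X_iR$ and $X_i'R$ determine each other for every $i$. Then $|f(X)-f(X')|\le 2mL\,H(R)$.
\item If $P,P'$ are distributions on $\Xcal$ and $\epsilon=\frac12\|P-P'\|_1$, then
\[
|f(P)-f(P')|\le 2mL\,\big(h(\epsilon)+2\epsilon\log|\Xcal|\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
1. Attaching $R$ to the $m$ arguments one at a time changes each of $f(X)$ and $f(X')$ by at most $mL\,H(R)$. The two resulting values are equal.

2. Couple $X\sim P$ and $X'\sim P'$ so that $\Pr(X\ne X')=\epsilon$. Let $R=(X,X')$ if $X\ne X'$, and let $R=*$ otherwise. Then $H(R)\le h(\epsilon)+2\epsilon\log|\Xcal|$, and the first statement applies.
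\end{proof}

We can now sort the decompositions considered by \citet[Section~2]{RBOMJ}, to whom we refer for the definitions. We leave out $I_{\IG}$, which is defined only for distributions of full support and is not additive.

\begin{lemma}
\label{lem:list}
$I_{\MMI}$ is non-lockable with constant $1$. The decompositions $I_{\BROJA}$, $I_{\min}$, $I_{\red}$, $I_{\dep}$, $I_\cap^\wedge$, $I_\cap^{\GH}$ and $I_\cap^*$ are lockable.
\end{lemma}
\begin{proof}
We have $UI_{\MMI}=\max\{0,I(S;Y)-I(S;Z)\}$, and attaching $U$ to one argument changes $I(S;Y)-I(S;Z)$ by at most $H(U)$. The three $I_\cap$ measures are discontinuous \citep[Lemma~4]{RBOMJ}, so they are lockable by Lemma~\ref{lem:ac}.

For the others, take Example~\ref{ex:erasure} with $a=\frac12$, which already covers $I_{\BROJA}$. With target $S$, property $(*)$ gives $UI_{\min}=UI_{\red}=0$. Moreover, $UI_{\dep}$ is at most the value of $I(S;Y|Z)$ for independent erasures, which is $\frac14\log d$.

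With target $SB$ we have $I(SB;Y)=\log2+\frac12\log d$. For each state of the target, the smaller of the two specific informations is $\log 2$, so $SI_{\min}=\log2$. The target is a renaming of $YZ$, so the identity property of $I_{\red}$ \citep{Harder} gives $SI_{\red}=I(Y;Z)=\log2$. Both maximum entropy distributions in the definition of $I_{\dep}$ equal the given distribution. Thus all three unique informations equal $\frac12\log d$.
\end{proof}

The decomposition $I_{\MMI}$ is not additive \citep[Theorem~12]{RBOMJ}. Hence no member of this list is additive and non-lockable. The next theorem shows how restrictive the combination is. For a finite variable $U$, write
\[
f(X|U)=\sum_uP(u)\,f(P_{X|u}).
\]

\begin{theorem}
\label{thm:smooth}
An additive information measure $f$ of $m$ variables is non-lockable if and only if there is a constant $C$ such that
\begin{equation}
\label{eq:second}
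|f(X)-f(X|U)|\le C\,I(U;X)
\end{equation}
for all jointly distributed $X,U$. If $f$ is non-lockable with constant $L$, one can take $C=2mL$. In this case $f$ is differentiable, with locally Lipschitz derivative, on every set of distributions with a fixed support.
\end{theorem}
\begin{proof}
Suppose that \eqref{eq:second} holds, and let $X'$ arise from $X$ by attaching $U$ to one argument. Then $f(X'|U)=f(X|U)$, so $|f(X')-f(X)|\le 2C\,H(U)$.

Conversely, let $f$ be non-lockable with constant $L$. We first show the weaker bound
\begin{equation}
\label{eq:first}
|f(X)-f(X|U)|\le 2mL\,H(U).
\end{equation}
Let $n_u=\lfloor nP(u)\rfloor$. Let $\tilde X$ consist of independent samples, with a block of $n_u$ samples from $P_{X|u}$ for each $u$. Let $U^n$ be an i.i.d.\ sequence that is independent of $\tilde X$, and let $K_u$ be the number of occurrences of $u$ in $U^n$. Build $X^n$ as follows. The first $\min\{K_u,n_u\}$ positions at which $u$ occurs receive the first samples of block $u$. Any further such positions receive fresh independent samples from $P_{X|u}$. Then $X^n\sim P_X^n$.

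Let $R$ consist of $U^n$, the fresh samples and the unused samples of $\tilde X$. Given $R$, the $i$-th components of $X^n$ and $\tilde X$ determine each other. Moreover,
\[
H(R)\le nH(U)+\sum_u\Eb|K_u-n_u|\,\log|\Xcal|=nH(U)+O(\sqrt n).
\]
By additivity, $f(X^n)=nf(X)$ and $f(\tilde X)=\sum_un_uf(P_{X|u})$. Now apply Lemma~\ref{lem:ac}, divide by $n$ and let $n\to\infty$. This proves \eqref{eq:first}.

To replace $H(U)$ by $I(U;X)$, fix $\kappa>I(U;X)$ and let $M=\lceil e^{n\kappa}\rceil$. Draw letters $u_t(j)$, for $t\le n$ and $j\le M$, independently from $P_U$, and form the mixture
\[
\bar P=\frac1M\sum_{j=1}^M P_{X|u_1(j)}\otimes\dots\otimes P_{X|u_n(j)}.
\]
Let $\epsilon_n=\frac12\|\bar P-P_X^n\|_1$. The soft covering lemma states that $\Eb\,\epsilon_n\to0$ whenever $\kappa>I(U;X)$ (\citealp{Wyner}; \citealp[Lemma~IV.1]{Cuff}). For each choice of the letters, apply \eqref{eq:first} to $\bar P$, with the index $j$ as the conditioning variable. Together with additivity and Lemma~\ref{lem:ac}, this gives
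\begin{align*}
\Big|f(\bar P)-\frac1M\sum_{j,t}f(P_{X|u_t(j)})\Big|&\le 2mL\log M,\\
|f(\bar P)-nf(X)|&\le 2mL\,(\log2+2n\epsilon_n\log|\Xcal|).
\end{align*}
The average in the first line has expectation $nf(X|U)$. Take expectations, divide by $n$ and let $n\to\infty$. We obtain $|f(X)-f(X|U)|\le2mL\kappa$, and \eqref{eq:second} follows.

Finally, $I(U;X)=H(X)-H(X|U)$. Therefore \eqref{eq:second} says that both $CH+f$ and $CH-f$ are concave on the probability simplex. The distributions with a fixed support form a relatively open convex set, on which $H$ is smooth. Near each of its points there is thus a constant $c$ such that $f(P)+c\|P\|_2^2$ is convex and $f(P)-c\|P\|_2^2$ is concave. A function with this property is differentiable with Lipschitz derivative \citep[Corollary~3.3.8]{CannarsaSinestrari}.
\end{proof}

Non-lockability cannot be weakened to asymptotic continuity in the last statement, as $I_{\BROJA}$ and \eqref{eq:kink} show. Additivity cannot be weakened to $f(P^n)=nf(P)$, as $I_{\MMI}$ shows on the same family. The constant in \eqref{eq:second} does not depend on the state spaces, and this yields a quantitative obstruction.

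\begin{theorem}
\label{thm:lower}
Consider an additive decomposition that is non-lockable with constant $L>0$. Then the distribution $P_{1/2}$ of Example~\ref{ex:erasure} satisfies
\[
UI(P_{1/2})\ge\min\Big\{\frac{\log d}{4},\ \frac{(\log d)^2}{96\,L}\Big\}.
\]
In particular, every additive decomposition with property $(*)$ or with the Blackwell property is lockable.
\end{theorem}
\begin{proof}
Let $0<t\le\frac12$, and let a fair coin $U$ choose between $P_{1/2+t}$ and $P_{1/2-t}$. The mixture is $P_{1/2}$, and
\[
I(U;SYZ)=I(U;B)=\log2-h(\tfrac12+t)\le4t^2.
\]
By \eqref{eq:deco} and non-negativity, $UI(S;Y\backslash Z)\ge\max\{0,I(S;Y)-I(S;Z)\}$. Hence $UI(P_{1/2+t})\ge2t\log d$ and $UI(P_{1/2-t})\ge0$. Theorem~\ref{thm:smooth} with $m=3$ gives
\[
UI(P_{1/2})\ge t\log d-24Lt^2.
\]
For $t=\min\{\frac12,\frac{\log d}{48L}\}$, the right-hand side is at least $\frac t2\log d$. The last statement follows because either property implies $UI(P_{1/2})=0$.
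\end{proof}

For decompositions, the regularity in Theorem~\ref{thm:smooth} cannot be raised to a second derivative.

\begin{lemma}
\label{lem:C2}
No decomposition is twice differentiable at all distributions of full support, even for binary variables.
\end{lemma}
\begin{proof}
Let $Y,Z$ be dependent bits whose distribution has full support. The functions $g(y,z)$ of mean zero form a three-dimensional space, which we equip with the $L^2$ norm. For small $g$ and $s=\pm1$, put $P_g(s,y,z)=\frac12P(y,z)(1+s\,g(y,z))$. Up to $o(\|g\|^2)$, the informations $I(S;YZ)$, $I(S;Y)$, $I(S;Z)$ equal $\frac12\|g\|^2$, $\frac12\|\Eb[g|Y]\|^2$, $\frac12\|\Eb[g|Z]\|^2$.

Suppose that $SI$ is twice differentiable at $g=0$. Since $0\le SI\le\min\{I(S;Y),I(S;Z)\}$, it equals a positive semidefinite quadratic form up to $o(\|g\|^2)$. This form vanishes on the two distinct planes $\Eb[g|Y]=0$ and $\Eb[g|Z]=0$, so it vanishes identically. Then $CI\ge0$ gives $\|\Eb[g|Y]\|^2+\|\Eb[g|Z]\|^2\le\|g\|^2$. This is false for $g=Y-\Eb Y$.
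\end{proof}

\section{Additivity}
\label{sec:additivity}

Additive non-lockable decompositions exist, and they come as close to $I_{\BROJA}$ as Theorem~\ref{thm:lower} permits, up to a constant factor.

\begin{theorem}
\label{thm:main}
For every $L\ge2$ there is an additive decomposition $I_L$ with the following properties.
\begin{enumerate}[leftmargin=*]
\item For all jointly distributed $S,Y,Z,U$,
\begin{align*}
|UI_L(SU;Y\backslash Z)-UI_L(S;Y\backslash Z)|&\le L\,H(U|S),\\
|UI_L(S;YU\backslash Z)-UI_L(S;Y\backslash Z)|&\le H(U|Y),\\
|UI_L(S;Y\backslash ZU)-UI_L(S;Y\backslash Z)|&\le H(U|Z).
\end{align*}
In particular, $I_L$ is non-lockable with constant $L$ and satisfies \eqref{eq:oneside}.
\item If $Y$ and $Z$ have at most $N\ge2$ states, then
\[
0\le UI_L(S;Y\backslash Z)-UI_{\BROJA}(S;Y\backslash Z)\le\min\Big\{\log N,\ \frac{140\,(\log N)^2}{L}\Big\}.
\]
\item $I_L$ is asymptotically continuous, and it has a locally Lipschitz derivative on every set of distributions with a fixed support. It satisfies the identity axiom $SI_L(YZ;Y,Z)=I(Y;Z)$.
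\end{enumerate}
\end{theorem}

Fix $L\ge2$ for the proof. Let $N(P)$ be the maximum of $2$ and the sizes of the supports of $Y$ and $Z$, and define
\begin{align*}
p_0(P)&=\min\Big\{I(S;Y)+I(S;Z),\ I_\cup(P)+\frac{140\,(\log N(P))^2}{L}\Big\},\\
p(P)&=\min\{I(S;YZ),\ p_0(P)\}.
\end{align*}
We look for an additive non-lockable function $J$ with $I_\cup\le J\le p$. The main estimate says that attaching a variable to the target of a product of independent systems raises $I_\cup$ above the sum of the values of $p$ by at most $L$ times the entropy of that variable. We prove it by coupling the sources one factor at a time, and the first lemma provides the single step. In it, $\Ycal$ and $\Zcal$ denote the supports of $Y$ and $Z$.

\begin{lemma}
\label{lem:single}
For every distribution $P$ of $(S,Y,Z)$ there are a distribution $r$ on $\Ycal\times\Zcal$ and real functions $\varphi(s,y)$, $\psi(s,z)$ with
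\[
\Eb_P[\varphi(S,Y)+\psi(S,Z)]\le p_0(P)
\]
such that the following holds. If $P(s)>0$, and if $\mu\ll P_{Y|s}$ and $\nu\ll P_{Z|s}$ are probability distributions, then some coupling $\pi$ of $\mu$ and $\nu$ satisfies
\[
D(\pi\|r)\le\sum_y\mu(y)\varphi(s,y)+\sum_z\nu(z)\psi(s,z)+\frac L2\Big(D(\mu\|P_{Y|s})+D(\nu\|P_{Z|s})\Big).
\]
\end{lemma}
\begin{proof}
Write $N=N(P)$ and $\Theta=D(\mu\|P_{Y|s})+D(\nu\|P_{Z|s})$.

Suppose first that $p_0(P)=I(S;Y)+I(S;Z)$. Take the product distributions $r=P_Y\times P_Z$ and $\pi=\mu\times\nu$. Put $\varphi(s,y)=\log\frac{P(y|s)}{P(y)}$ and $\psi(s,z)=\log\frac{P(z|s)}{P(z)}$ where these are finite, and zero elsewhere. Then $D(\pi\|r)=\sum\mu\varphi+\sum\nu\psi+\Theta$, and the claim follows from $L\ge2$.

By \eqref{eq:bounds},
\begin{equation}
\label{eq:trivial}
I(S;Y)+I(S;Z)-I_\cup(P)\le\min\{I(S;Y),I(S;Z)\}\le\log N.
\end{equation}
So the first case always applies when $L<32$. In the remaining case we therefore have $\epsilon:=16/L\le\frac12$. Let $Q\in\Delta_P$ attain $I_\cup(P)$, let $r_0$ be its $(Y,Z)$-marginal, and put
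\[
r=(1-\epsilon)\,r_0+\frac{\epsilon}{M},\qquad M=|\Ycal||\Zcal|.
\]
Fix $s,\mu,\nu$. The distribution $q=Q_{YZ|s}$ is a coupling of $P_{Y|s}$ and $P_{Z|s}$. On its support define
\[
\alpha(y)=\min\Big\{1,\frac{\mu(y)}{P(y|s)}\Big\},\qquad
\beta(z)=\min\Big\{1,\frac{\nu(z)}{P(z|s)}\Big\},\qquad
\gamma=1-\alpha\beta.
\]
The measure $\pi_1=(1-\gamma)q$ has marginals bounded by $\mu$ and $\nu$. We can thus complete it to a coupling $\pi=\pi_1+\pi_2$, where $\pi_2\ge0$ has total mass $\delta=\Eb_q\gamma$.

Let $\sigma^2=\Eb_q\gamma^2$, so that $\delta\le\sigma$. The function $x\log x-x+1$ is non-negative, and it is at least $\frac12(1-x)^2$ on $[0,1]$. Hence $\Eb_q(1-\alpha)^2\le2D(\mu\|P_{Y|s})$, and similarly for $\beta$. Since $0\le\gamma\le(1-\alpha)+(1-\beta)$, we get
\begin{equation}
\label{eq:sigma}
\sigma^2\le4\Theta.
\end{equation}

The log-sum inequality, applied at each point $(y,z)$, gives
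\[
D(\pi\|r)\le\sum\pi_1\log\frac{\pi_1}{(1-\epsilon)r_0}+\sum\pi_2\log\frac{M\pi_2}{\epsilon}.
\]
Let $\xi=\max\{0,\log(r_0/q)\}$ on the support of $q$. Then $q(\xi>x)\le e^{-x}$ for $x\ge0$, whence $\Eb_q\xi^2\le2$. We use $\pi_1\le q$, the bound $-\log(1-\epsilon)\le2\epsilon$ and the Cauchy--Schwarz inequality to bound the first sum by
\[
\Eb_q\Big[(1-\gamma)\log\frac q{r_0}\Big]+2\epsilon
\le D(q\|r_0)+\Eb_q[\gamma\xi]+2\epsilon
\le D(q\|r_0)+\sqrt2\,\sigma+2\epsilon.
\]
Since $\pi_2\le\delta$ at every point, the second sum is at most
\[
\delta\log M+\delta\log(\delta/\epsilon)\le\sigma\log M+\sigma^2/\epsilon.
\]
Also, $\sigma(\sqrt2+\log M)\le\sigma^2/\epsilon+\frac\epsilon4(\sqrt2+\log M)^2$. Adding these bounds and using \eqref{eq:sigma} and $\epsilon=16/L$, we find
\[
D(\pi\|r)\le D(q\|r_0)+\frac{32+4(\sqrt2+\log M)^2}{L}+\frac L2\,\Theta.
\]
As $M\le N^2$ and $N\ge2$, the numerator is at most $140(\log N)^2$. Put
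\[
\varphi(s,y)=D(Q_{YZ|s}\|r_0)+\frac{140(\log N)^2}{L},\qquad\psi=0.
\]
The claim follows from $\sum_sP(s)D(Q_{YZ|s}\|r_0)=I_\cup(P)$.
\end{proof}

\begin{lemma}
\label{lem:tensor}
Let $(S,Y,Z)\sim P_1\otimes\dots\otimes P_n$, and let $V$ be any finite variable that is jointly distributed with $(S,Y,Z)$. Then
\[
I_\cup(SV;Y,Z)\le\sum_{j=1}^np(P_j)+L\,I(V;YZ|S).
\]
\end{lemma}
\begin{proof}
Merge all factors on which $p$ equals the joint mutual information into one factor $(S_0,Y_0,Z_0)$, which is constant if there are none. Number the other factors $1,\dots,k$. Mutual information is additive, so it suffices to show that
\[
I_\cup(SV;Y,Z)\le I(S_0;Y_0Z_0)+\sum_{j=1}^kp_0(P_j)+L\,I(V;YZ|S).
\]
Let $T=SV$, let $P$ be the distribution of $(T,Y,Z)$, and write $Y_{<j}=(Y_0,\dots,Y_{j-1})$. Take $r_j,\varphi_j,\psi_j$ from Lemma~\ref{lem:single}, applied to $P_j$.

We define a distribution $Q$ step by step. Start with $Q(t,y_0,z_0)=P(t,y_0,z_0)$. For $j=1,\dots,k$, given $(t,y_{<j},z_{<j})$, draw $(y_j,z_j)$ from the coupling $\pi_j$ that Lemma~\ref{lem:single} provides for the state $s_j$ and the distributions
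\[
\mu_j=P_{Y_j|t,y_{<j}}\ll P_{Y_j|s_j},\qquad\nu_j=P_{Z_j|t,z_{<j}}\ll P_{Z_j|s_j}.
\]
Under $Q$, the conditional distribution of $Y_j$ given the entire past is $\mu_j$, which depends only on $(t,y_{<j})$. By induction, $Q$ agrees with $P$ on $(T,Y)$, and likewise on $(T,Z)$. In particular, each step is well defined, and $Q\in\Delta_P$.

Let $r=P_{Y_0Z_0}\times r_1\times\dots\times r_k$. The chain rule for divergences gives
\[
I_\cup(T;Y,Z)\le I_Q(T;YZ)\le\Eb_QD(Q_{YZ|T}\|r)=I(T;Y_0Z_0)+\sum_{j=1}^k\Eb_QD(\pi_j\|r_j).
\]
Each term in the bound of Lemma~\ref{lem:single} depends on $(T,Y)$ alone or on $(T,Z)$ alone. Its expectation can therefore be computed under $P$, and so
\[
\Eb_QD(\pi_j\|r_j)\le p_0(P_j)+\frac L2\Big(I(Y_j;TY_{<j}|S_j)+I(Z_j;TZ_{<j}|S_j)\Big)\le p_0(P_j)+L\tau_j,
\]
where
\[
\tau_j=I(Y_jZ_j;TY_{<j}Z_{<j}|S_j)=H(Y_jZ_j|S_j)-H(Y_jZ_j|TY_{<j}Z_{<j})
\]
is evaluated under $P$. With the same definition for $j=0$, we have $I(T;Y_0Z_0)=I(S_0;Y_0Z_0)+\tau_0$. Finally, the factors are independent, so
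\[
\sum_{j=0}^k\tau_j=H(YZ|S)-H(YZ|SV)=I(V;YZ|S).\qedhere
\]
\end{proof}

We next allow changes in all three arguments. For distributions $P'$ and $P$ of triples, let
\[
\rho(P',P)=\inf\big\{L\,H(S'|S)+H(Y'|Y)+H(Z'|Z)\big\},
\]
where the infimum runs over all couplings of $(S',Y',Z')\sim P'$ and $(S,Y,Z)\sim P$. This function is finite and vanishes on the diagonal. Gluing two couplings, and taking their product, shows that
\begin{equation}
\label{eq:rho}
\begin{aligned}
\rho(P'',P)&\le\rho(P'',P')+\rho(P',P),\\
\rho(P_1'\otimes P_2',P_1\otimes P_2)&\le\rho(P_1',P_1)+\rho(P_2',P_2).
\end{aligned}
\end{equation}

\begin{lemma}
\label{lem:key}
For all $n\ge1$ and all distributions $P',P_1,\dots,P_n$,
\[
I_\cup(P')\le\sum_{j=1}^np(P_j)+\rho(P',P_1\otimes\dots\otimes P_n).
\]
\end{lemma}
\begin{proof}
Fix a coupling $P$ of $(S',Y',Z')\sim P'$ and $(S,Y,Z)\sim P_1\otimes\dots\otimes P_n$, and put $T=SS'$. Let $Q$ attain $I_\cup(T;Y,Z)$, and extend it to $Q(t,y,z)P(y'|t,y)P(z'|t,z)$. The extension agrees with $P$ on $(T,Y,Y')$ and on $(T,Z,Z')$. Therefore
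\[
I_\cup(P')\le I_Q(S';Y'Z')\le I_Q(T;YZ)+H_Q(Y'Z'|YZ)\le I_\cup(T;Y,Z)+H(Y'|Y)+H(Z'|Z).
\]
Now apply Lemma~\ref{lem:tensor} with $V=S'$, and use $I(S';YZ|S)\le H(S'|S)$.
\end{proof}

The last lemma turns this inequality into an additive function. Its proof is the usual minimality argument for sandwich theorems \citep[cf.][]{Fuchssteiner}, carried out with a Lipschitz constraint.

\begin{lemma}
\label{lem:sandwich}
There is an additive information measure $J$ with $I_\cup\le J\le p$ and
\begin{equation}
\label{eq:lip}
J(P')-J(P)\le\rho(P',P)\qquad\text{for all }P',P.
\end{equation}
\end{lemma}
\begin{proof}
We identify distributions that differ by a renaming of states or by states of probability zero. They then form a set on which $\otimes$ is commutative and associative. Let $\Fcal$ consist of the functions $F$ on this set that satisfy $I_\cup\le F\le p$ and \eqref{eq:lip}, and that are subadditive in the sense that $F(P\otimes P')\le F(P)+F(P')$. By \eqref{eq:rho} and Lemma~\ref{lem:key}, $\Fcal$ contains the function
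\[
P\mapsto\inf\Big\{\sum_{j=1}^np(P_j)+\rho(P,P_1\otimes\dots\otimes P_n):\ n\ge1,\ P_1,\dots,P_n\text{ arbitrary}\Big\}.
\]
The pointwise infimum of a totally ordered subset of $\Fcal$ lies in $\Fcal$. By Zorn's lemma, $\Fcal$ has a minimal element $J$. We show that it is additive.

By subadditivity, $J^\infty(P)=\lim_nJ(P^n)/n=\inf_nJ(P^n)/n$ exists and is at most $J(P)$. The additivity of $I_\cup$ and \eqref{eq:rho} show that $J^\infty\in\Fcal$. Hence $J^\infty=J$, that is, $J(P^n)=nJ(P)$ for all $P$ and $n$.

For a distribution $R$ and a real number $c$, consider
\[
J_{R,c}(P)=\inf_{n\ge0}\big\{J(P\otimes R^n)-nc\big\}\le J(P).
\]
Suppose that $J_{R,c}\ge I_\cup$. Then $J_{R,c}$ is finite and subadditive, and it satisfies \eqref{eq:lip} by \eqref{eq:rho}. So it lies in $\Fcal$ and equals $J$. The term $n=1$ then gives $J(P\otimes R)\ge J(P)+c$ for all $P$.

We use this observation twice. It applies to $c=I_\cup(R)$, because $J\ge I_\cup$ and $I_\cup$ is additive. Thus $J(P\otimes R)\ge J(P)+I_\cup(R)$ for all $P,R$. Exchanging the roles of the factors, we obtain
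\[
J(P\otimes R^n)\ge J(R^n)+I_\cup(P)=nJ(R)+I_\cup(P).
\]
Hence the observation also applies to $c=J(R)$, and $J(P\otimes R)\ge J(P)+J(R)$. The reverse inequality holds because $J\in\Fcal$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $J$ from Lemma~\ref{lem:sandwich}. The functions $I_\cup$, $p$ and $\rho$ are unchanged when the two sources are exchanged. After averaging $J(S;Y,Z)$ and $J(S;Z,Y)$, we may therefore assume that $J$ is symmetric. Since $I_\cup\le J\le p$, it satisfies \eqref{eq:bounds}. Thus \eqref{eq:fromJ} defines an additive decomposition $I_L$.

1. Applying \eqref{eq:lip} in both directions gives
\begin{align*}
0&\le J(SU;Y,Z)-J(S;Y,Z)\le L\,H(U|S),\\
0&\le J(S;YU,Z)-J(S;Y,Z)\le H(U|Y),\\
0&\le J(S;Y,ZU)-J(S;Y,Z)\le H(U|Z).
\end{align*}
The corresponding increments of $I(S;Z)$ are $I(U;Z|S)$, $0$ and $I(S;U|Z)$. Each lies in the same interval as the increment of $J$. The claim follows from $UI_L=J-I(S;Z)$.

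2. We have $UI_L-UI_{\BROJA}=J-I_\cup$, which lies between $0$ and $p_0-I_\cup$. The bound follows from the definition of $p_0$ and from \eqref{eq:trivial}.

3. The regularity statements follow from Lemma~\ref{lem:ac} and Theorem~\ref{thm:smooth}. If $S=YZ$, then $\Delta_P=\{P\}$. Hence $I_\cup=I(S;YZ)$, which forces $J=H(YZ)$ and $SI_L=I(Y;Z)$.
\end{proof}

The upper and lower bounds now fit together.

\begin{corollary}
\label{cor:sharp}
For $L\ge2$ and $N\ge3$, let
\[
e(L,N)=\inf\ \sup_P\ |UI(P)-UI_{\BROJA}(P)|.
\]
Here the infimum runs over all additive decompositions that are non-lockable with constant $L$, and the supremum runs over all distributions whose sources have at most $N$ states. Then
\[
\frac1{250}\min\Big\{\log N,\frac{(\log N)^2}{L}\Big\}\le e(L,N)\le140\min\Big\{\log N,\frac{(\log N)^2}{L}\Big\}.
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:main}. For the lower bound, use Theorem~\ref{thm:lower} with $d=N-1$. We have $UI_{\BROJA}(P_{1/2})=0$ and $\log(N-1)\ge0.63\log N$.
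\end{proof}

\begin{corollary}
\label{cor:infinite}
The functions $UI_L$, $L\ge2$, span an infinite-dimensional space. In particular, the convex set of continuous and additive decompositions is infinite-dimensional.
\end{corollary}
\begin{proof}
The distributions $P_a$ with $d=2$ and $0<a<1$ have a common support. So each function $a\mapsto UI_L(P_a)$ is differentiable. As $L\to\infty$, these functions converge to \eqref{eq:kink}, which is not differentiable. But a finite-dimensional space of functions is closed under pointwise limits.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The decomposition $I_{\BROJA}$ is continuous and additive, but a single bit attached to the target can unlock an unbounded amount of unique information. Additivity forces every non-lockable decomposition to be differentiable, and this is incompatible with property $(*)$ and with the Blackwell property. If these two properties are only required to hold approximately, the conflict disappears. On each simplex, $I_{\BROJA}$ is a uniform limit of non-negative additive decompositions without locking. For sources with at most $N\ge3$ states and a constant $L\ge2$, the best possible error has order $\min\{\log N,(\log N)^2/L\}$.

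Our decompositions $I_L$ are obtained from Zorn's lemma, and we have no formula for them. It would be useful to find a computable family with the same error. A constant $L<1$ is impossible, since $UI(S;Y\backslash Z)=I(S;Y)$ when $Z$ is constant. We do not know whether additive decompositions with a constant $1\le L<2$ exist. Finally, Theorem~\ref{thm:smooth} applies to any number of variables, so it constrains additive decompositions for more than two sources as well.

\end{document}
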